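# The Minimax Thickness of Conformal Predictive Systems Under Several Candidate Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight-robust conformal predictive system is a band of CDFs that contains a calibrated forecast whichever of several candidate covariate shifts occurs. We determine how thin such a band can be. For every finite family of weights bounded above and below, the minimax expected thickness is an explicit functional of the joint law of the weights, up to factors polynomial in their number and their bound. For $M$ candidates whose ratios have a bounded joint density, it has order $n^{-1/M}$, under both isotonic calibration and auto-calibration. Lipschitz conditional laws improve the rate only to $n^{-2/(M+1)}$. The lower bounds hold for all randomized procedures, and conformal binning on the weights attains them. For auto-calibration, we also find the optimal trade-off between thickness and confidence.

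## 1 Introduction

Decisions based on a predictive distribution rely on its probabilities agreeing with the outcomes. Conformal predictive systems provide this agreement in finite samples by reporting a band of CDFs, one member of which is calibrated [1, 2]. The guarantee is useful to the extent that the band is thin. With $n$ exchangeable observations, thickness $1/(n+1)$ is available even for auto-calibration.

Jonkers and Ziegel [3] extend these systems to distributional shifts. For a known covariate shift with bounded weights, thickness of order $1/n$ remains available. For uncertain weights, they take the envelope over a *weight-uncertainty box*. They prove validity, derive efficient formulas, and interpret the extra thickness as epistemic uncertainty about the shift. They do not ask how much of it is necessary.

In this paper we ask: *if the shift is known to be one of $M$ given candidates, how thin can a valid band be?* One might expect the answer $M/n$. We impose no accuracy requirement, each candidate alone costs $1/n$, and the calibrated member may depend on the candidate. Moreover, for prediction sets, protection against a linear family of shifts costs excess coverage proportional to its dimension divided by $n$ [4].

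The answer is instead $n^{-1/M}$. A second candidate already slows the rate from $1/n$ to $n^{-1/2}$. The reason is that, for suitable outcome laws, a band that serves all candidates must reveal the weights of the test point. Calibration conditional on the forecast then forces it to solve a nonparametric regression problem in $M-1$ variables.

**Contributions.** (i) We characterize the minimax thickness for every finite family of weights bounded above and below, with and without smoothness of the conditional law, and with no logarithmic gap. (ii) We show that conformal binning on the weights is optimal. (iii) We determine the optimal rate when the band may miss the auto-calibrated CDF with probability $\alpha$. (iv) We obtain the optimal rate for a continuum of exponential tilts. Related work is discussed in Appendix A, and the proofs are in Appendix B.

## 2 Problem setup

**Data and candidates.** Let $P$ be the source covariate law on a standard Borel space $\mathcal X$. There are $M=d+1\ge2$ candidate target laws $dQ_j=w_j\,dP$, $j=0,\dots,d$, not necessarily distinct. They lie in a box around the nominal weight $w_0$:
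$$\Gamma^{-1}\le w_0\le\Gamma,\qquad \Gamma^{-1}\le w_j/w_0\le\Gamma .$$
The conditional CDF $K_x$ of the outcome is unknown and shared by all populations. Under $\mathbb P_j$, the pairs $(X_i,Y_i)_{i\le n}$ are i.i.d. from $P\otimes K$, and the test pair $(X,Y)=(X_{n+1},Y_{n+1})$ is drawn independently from $Q_j\otimes K$.

Define the *weight vector*
$$T(x)=\Gamma^{-1}\big(w_1(x)/w_0(x),\dots,w_d(x)/w_0(x)\big)\in[\Gamma^{-2},1]^d,$$
and let $\mu$ be its law under $Q_0$. Throughout, $\|\cdot\|$ is the maximum norm and $B(t,r)$ is its closed ball.

**Calibration.** For a nondecreasing function $F$, put $q_u(F)=\inf\{y:F(y)\ge u\}\in[-\infty,\infty]$. For a random CDF $F$, put $e_y=F(y)-\mathbb 1\{Y\le y\}$.

- $F$ is *auto-calibrated* if $\mathbb E[e_y\mid F]=0$ for all $y$.
- $F$ is *isotonically calibrated* [5] if, for all $y$, $\mathbb E[e_y\mid F(y)]=0$ and $\mathbb E[e_y\mathbb 1\{F\in A\}]\le0$ for every Borel set $A$ that is an upper set in the stochastic order.
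- $F$ has *marginal coverage* if $\mathbb P(Y<q_u(F))\le u\le\mathbb P(Y\le q_u(F))$ for all $u\in(0,1)$.

Each property implies the next (see Lemma 2). Probabilistic calibration as defined in [2, 3] also implies marginal coverage, because $\{Y<q_u(F)\}\subseteq\{F(Y)\le u\}$ and $\{F(Y-)<u\}\subseteq\{Y\le q_u(F)\}$.

**Definition 1 (Valid predictive system).** A predictive system $\Pi$ consists of nondecreasing right-continuous envelopes $0\le\Pi_\ell\le\Pi_u\le1$. They are measurable functions of the sample, the test covariate and an independent random seed, and may use $P$ and the candidates. The thickness is $\operatorname{th}(\Pi)=\sup_y(\Pi_u(y)-\Pi_\ell(y))$.

The system is *auto-valid at level $\alpha$ for $K$* if, for each $j$, there is a random CDF $F_j$ that is auto-calibrated under $\mathbb P_j$ and satisfies
$$\mathbb P_j(\Pi_\ell\le F_j\le\Pi_u)\ge1-\alpha .$$
It is *iso-valid* if the $F_j$ need only be isotonically calibrated. It is *weakly valid* if $F_0$ must be isotonically calibrated and $F_1,\dots,F_d$ need only have marginal coverage.

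The CDF $F_j$ may depend on $K$, on $Y$ and on further randomness. For a fixed box containing the candidates, the robust binning and isotonic regression bands of [3] are respectively auto-valid and iso-valid at level $0$.

**Minimax thickness.** Let $\mathcal K_\infty$ be the class of all kernels. For $1\le\Lambda<\infty$, let $\mathcal K_\Lambda$ consist of those with $\sup_y|K_x(y)-K_{x'}(y)|\le\Lambda\|T(x)-T(x')\|$. Define
$$\Delta_n^{\rm auto}(\Lambda,\alpha)=\inf_\Pi\ \sup_{K\in\mathcal K_\Lambda}\mathbb E_0\operatorname{th}(\Pi),$$
where $\Pi$ ranges over systems that are auto-valid at level $\alpha$ for *every* kernel. Define $\Delta_n^{\rm iso}$ and $\Delta_n^{\rm weak}$ likewise. Replacing $\mathbb E_0$ by $\mathbb E_j$ changes these quantities by at most a factor $\Gamma$.

## 3 Minimax thickness under several candidate shifts

Let $\rho(r)=r\min\{1,\Lambda r\}$, with $\rho(r)=r$ when $\Lambda=\infty$. For $t\in[0,1]^d$, define
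$$h(t)=\min\{r>0:\ n\,\rho(r)\,\mu(B(t,r))\ge1\},\qquad H_n(\Lambda)=\int\rho(h(t))\,\mu(dt).$$
The radius $h(t)\in[1/n,1]$ balances two costs of pooling the observations whose weight vectors lie near $t$. The candidates can disagree by about $\rho(r)$, and inserting the test point costs about $1/(n\mu(B(t,r)))$.

**Theorem 1 (Minimax thickness).** *For all $n\ge1$, $\Lambda\in[1,\infty]$ and $\alpha\in[0,1]$,*
$$\frac{H_n(\Lambda)}{10^8\,\Gamma d^5}-\alpha\ \le\ \Delta_n^{\rm weak}(\Lambda,\alpha)\ \le\ \Delta_n^{\rm iso}(\Lambda,\alpha)\ \le\ \Delta_n^{\rm auto}(\Lambda,\alpha)\ \le\ 144\,d\,\Gamma^4H_n(\Lambda).$$
*The lower bound also holds for systems that are valid only for kernels in $\mathcal K_\Lambda$.*

No assumption on $\mu$ is needed. If all candidates coincide, then $H_n=1/n$, so the rate for one known shift is exactly $1/n$. At the other extreme we have the following.

**Corollary 1 (Rates).** *Suppose $\mu$ has a density bounded by $\bar f$. For each of the three notions of validity,*
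$$\Delta_n(\Lambda,0)\ \asymp\ \min\Big\{n^{-1/M},\ \Lambda^{\frac{M-1}{M+1}}\,n^{-\frac2{M+1}}\Big\},$$
*with constants depending only on $M$, $\Gamma$ and $\bar f$.*

**Remark 1 (A small family of mild shifts).** Let $P$ be uniform on $[0,1]^d$, $w_0=1$ and $w_j(x)=\frac12+x_j$. With $\Gamma=2$ we have $\mu(B(t,r))\le(4r)^d$, so $H_n(\infty)\ge\frac14n^{-1/M}$. For $M$ of order $\log n$, every system valid at level $0$ therefore has worst-case expected thickness at least a constant times $(\log n)^{-5}$.

**Remark 2 (Weak validity).** Suppose a user asks for isotonic calibration under the nominal shift, and only for correct quantile coverage under the others. By Theorem 1, this costs as much as auto-calibration under all candidates, up to the stated factors.

## 4 Optimal weight-robust predictive systems

### 4.1 Conformal binning on the weights

Fix a measurable partition of $\mathcal X$ into $k$ bins, and assign each bin a centre in $[0,1]^d$. Let $R(x)$ be the distance from $T(x)$ to the centre of the bin of $x$. Let $I\subseteq\{1,\dots,n+1\}$ index the covariates in the test bin, and set
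$$\Pi_\ell(y)=\min_{0\le j\le d}\frac{\sum_{i\in I,\,i\le n}w_j(X_i)\mathbb 1\{Y_i\le y\}}{\sum_{i\in I}w_j(X_i)},\qquad
\Pi_u(y)=\max_{0\le j\le d}\frac{w_j(X)+\sum_{i\in I,\,i\le n}w_j(X_i)\mathbb 1\{Y_i\le y\}}{\sum_{i\in I}w_j(X_i)}.\tag{1}$$
This is the envelope of the $M$ weighted binning bands of [3]. After one sort, it takes $O(M|I|)$ operations to evaluate.

**Proposition 1 (Thickness of robust binning).** *The system (1) is auto-valid at level $0$ for every kernel. For $K\in\mathcal K_\Lambda$,*
$$\mathbb E_0\operatorname{th}(\Pi)\le8d\,\Gamma^4\Big(\frac kn+\mathbb E_0\,\rho(R(X))\Big).$$

A greedy choice of centres makes the bracket at most $18H_n(\Lambda)$ (Lemma 1). Thus the optimal bins do not use the outcomes. They can be subdivided by a separately fitted predictor to sharpen the forecast, which changes only $k$ in the bound.

### 4.2 Trading thickness for confidence

Theorem 1 shows that a failure probability much smaller than $n^{-1/M}$ does not improve the rate. Beyond that point it does.

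**Theorem 2 (Thickness and confidence).** *Suppose $\mu$ has a density bounded by $\bar f$. For all $n\ge1$ and $\alpha\in[0,1/4]$,*
$$\Delta_n^{\rm auto}(\infty,\alpha)\ \asymp\ \min\Big\{n^{-1/M},\ \frac1{n\,\alpha^{M-1}}\Big\},$$
*with constants depending only on $M$, $\Gamma$ and $\bar f$.*

The second rate is attained by the nominal binning band, with bins of side about $\alpha$ and no widening. At a fixed confidence level the rate $1/n$ therefore returns, and the number of candidates appears in the exponent of $\alpha$.

## 5 Thickness as a bound on estimation error

With one known shift, thickness need not reflect accuracy. A single bin gives a thin band however strongly $Y$ depends on $X$. With several candidates, there are kernels for which thickness controls the distance to the true conditional CDF. Our lower bounds rest on this fact.

Let $\Lambda<\infty$ and $S(t)=(t_1,\dots,t_d,1-t_1,\dots,1-t_d)$. Call a kernel *revealing* if each $K_x$ is continuous, has mass $1/2$ on $(-\infty,2]$, and spreads mass $1/(4d)$ uniformly over each interval
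$$\big(2a+S_a(T(x)),\ 2a+S_a(T(x))+1/\Lambda\big),\qquad a=1,\dots,2d .$$
For $m:[0,1]^d\to[5/8,7/8]$, let $K^m$ be the revealing kernel with mass $1-m(T(x))$ uniform on $(-1,0)$ and mass $m(T(x))-\frac12$ uniform on $(0,1)$.

**Proposition 2 (Thin bands must learn).** *Suppose $|m(t)-m(t')|^2\le\rho(\|t-t'\|)$ for all $t,t'$. Then $K^m\in\mathcal K_\Lambda$. If $\Pi$ is weakly valid at level $\alpha$ for $K^m$, then*
$$\mathbb E_0\big(\Pi_u(0)-K^m_X(0)\big)^2\le2600\,d^3\big(\mathbb E_0\operatorname{th}(\Pi)+\alpha\big).$$

The proof first shows that the upper quantiles of the band locate $S(T(X))$. Distinct vectors $S(t)$ are incomparable, so $m$ can be approximated by an *increasing* function of the forecast, even if $m$ is not monotone. An isotonically calibrated forecast must score at least as well as that function.

For large $\Lambda$, the condition on $m$ is essentially Hölder continuity of order $1/2$. The minimax squared error for that class in dimension $d$ is $n^{-1/(d+1)}$, which explains the exponent.

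## 6 Use case: exponential tilts of unknown strength

Logistic propensity models and the idealized design distributions in [3] both give weights of the form
$$w_\theta(x)\propto w_0(x)\exp(\theta^\top\phi(x)),\qquad\|\theta\|_1\le\eta .$$
We extend Definition 1 to this family by requiring a calibrated member for every $\theta$.

**Corollary 2 (Exponential tilts).** *Let $0<\eta\le1$ and $\Gamma^{-1}\le w_0\le\Gamma$. Suppose $\phi(X)\in[0,1]^d$ has a density bounded by $\bar f$ under $Q_0$. For each notion of validity, the minimax thickness over all kernels at level $0$ has order*
$$\max\big\{1/n,\ (\eta^d/n)^{1/(d+1)}\big\},$$
*with constants depending only on $d$, $\Gamma$ and $\bar f$.*

An inverse temperature known to within $\eta\ge1/n$ thus costs $\sqrt{\eta/n}$. By comparison, a global box with ratio $U_i/L_i=e^\eta$ widens the odds of the binning CDF by at least $e^{\eta}$ in each direction, for every $n$. The optimal rate is attained by the same box formulas of [3], applied with a separate scale in each bin.

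## 7 Conclusion

For candidates whose ratios have a bounded joint density, a band of thickness $\delta$ that is exactly valid under $M$ shifts requires of order $\delta^{-M}$ observations. Conformal binning on the weights meets this requirement, and relaxing auto-calibration to isotonic calibration does not change the exponent.

**Limitations.** The lower bounds concern one system that serves all candidates. They do not cover systems that also receive a sample from the true target. The bounds are worst-case over kernels and assume weights bounded above and below. Their constants are not optimized. The lower bound $1/(n\alpha^{M-1})$ in Theorem 2 is proved only for auto-calibration.

## Appendix overview

Appendix A discusses earlier work. Appendix B proves the upper bound, Proposition 2, the lower bound, Theorem 2 and the corollaries, in that order.

## A Related work

The closest work is [3], which builds on [2] and on weighted conformal prediction [6]. The validity of (1) follows from [3, Theorem 1]. To our knowledge, the optimal thickness under several shifts has not been studied.

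Simultaneous guarantees for several populations are known for prediction sets [4, 7] and for moment conditions indexed by a finite-dimensional class [8]. These guarantees do not condition on a predictive CDF. Lower bounds for coverage error with a fixed score under one shift appear in [9, 10]. The within-bin covariance in the proof of Proposition 1 is an empirical counterpart of the leakage identity in [10].

Calibration under several shifts is a form of multicalibration [11, 12]. For $k$-dimensional predictions and polylogarithmically many groups, [13, 14] obtain sample complexity $\widetilde\Theta(\epsilon^{-(k+2)})$ in expected calibration error. Their lower bounds, like those for calibrated multiaccuracy [15, 16], convert calibration into accuracy. We use the same strategy. In particular, Lemma 4 is a quantile version of the observation, used in [16], that calibration together with one linear test controls squared error.

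Those results concern a forecast issued without the test outcome, and they do not bound thickness. The calibrated member of a band may depend on that outcome and on the candidate. Our argument has to remove both dependences at a cost linear in the thickness, using only the one-sided inequalities of isotonic calibration.

The radius $h$ and the greedy selection in Lemma 1 adapt tools from facility location [17, 18]. Rejection sampling under covariate shift is used in [19]. McShane's extension formula, randomly shifted dyadic grids and Assouad's method are classical.

## B Proofs

Write $\varphi=\sqrt\rho$. This function is increasing and concave with $\varphi(0)=0$, hence subadditive. Consequently
$$\rho(r+r')\le2\rho(r)+2\rho(r'),\qquad\rho(cr)\le c^2\rho(r)\quad(c\ge1).$$
Also $r^2\le\rho(r)\le r$ on $[0,1]$. For $j\ge1$, we have $d\mathbb P_j/d\mathbb P_0=\Gamma T_j(X)\le\Gamma$ on the data and the seed.

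### B.1 Proof of Proposition 1 and the upper bound in Theorem 1

**Step A (validity).** Let $F_j$ be the $w_j$-weighted empirical CDF of $(Y_i)_{i\in I}$, including the true test outcome. It lies in the band (1). Condition on the unordered $n+1$ pairs and on the test bin. This determines $F_j$, and under $\mathbb P_j$ the test pair is a $w_j$-weighted draw from that bin. Hence $F_j$ is auto-calibrated.

**Step B (two expectations).** Put $\pi_i=w_0(X_i)/\sum_{l\in I}w_0(X_l)$, $R_i=R(X_i)$ and $V=\sum_{i\in I}\pi_i\rho(R_i)$. Then
$$\mathbb E_0V=\mathbb E_0\rho(R(X)),\qquad\mathbb E_0\pi_{n+1}\le\Gamma k/n .\tag{2}$$
The first identity follows from the conditioning in Step A. For the second, suppose all $n+1$ covariates were drawn from $P$. The normalized weights sum to one in each occupied bin, so exchangeability gives $\mathbb E\pi_{n+1}\le k/(n+1)$. Passing to $\mathbb P_0$ multiplies this by at most $\Gamma$.

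**Step C (disagreement between candidates).** For $j\ge1$, let $\bar T_j=\sum_{i\in I}\pi_iT_j(X_i)\ge\Gamma^{-2}$ and $a_{ij}=\pi_i(T_j(X_i)-\bar T_j)$. Every normalized test weight is at most $\Gamma^2\pi_{n+1}$, and
$$F_j(y)-F_0(y)=\bar T_j^{-1}\sum_{i\in I}a_{ij}\mathbb 1\{Y_i\le y\}.$$
Therefore
$$\operatorname{th}(\Pi)\le2\Gamma^2\pi_{n+1}+2\Gamma^2\max_{j\ge1}\sup_y\Big|\sum_{i\in I}a_{ij}\mathbb 1\{Y_i\le y\}\Big| .$$

Condition on the covariates. The mean of the last sum is
$$\frac12\sum_{i,l\in I}\pi_i\pi_l\big(T_j(X_i)-T_j(X_l)\big)\big(K_{X_i}(y)-K_{X_l}(y)\big).$$
Its absolute value is at most $\frac12\sum_{i,l}\pi_i\pi_l\,\rho(R_i+R_l)\le2V$.

For the centred sum, symmetrize with random signs, order the terms by $Y_i$, and apply Doob's $L^2$ inequality. This bounds its expected supremum by $4(\sum_ia_{ij}^2)^{1/2}$. A variance is at most the mean squared distance to any fixed point, so
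$$\sum_ia_{ij}^2\le\max_i\pi_i\sum_i\pi_iR_i^2\le\Gamma^2\pi_{n+1}V .$$
Summing the centred terms over $j$, the conditional expected thickness is at most
$$2\Gamma^2\pi_{n+1}+4\Gamma^2V+8d\Gamma^3\sqrt{\pi_{n+1}V}\le8d\Gamma^3(\pi_{n+1}+V).$$
Now (2) proves Proposition 1. ∎

**Lemma 1 (Choice of centres).** *There are $k\le2nH_n$ centres such that every $t\in[0,1]^d$ is within $4h(t)$ of one of them.*

*Proof.* The inclusion $B(t,r)\subseteq B(t',r+\|t-t'\|)$ shows that $h$ is 1-Lipschitz. Start with $A_0=[0,1]^d$. While the compact set $A_{l-1}$ is nonempty, choose $t_l$ minimizing $h$ on it, and put
$$A_l=\{t\in A_{l-1}:\|t-t_l\|\ge4h(t)\}.$$
For $i<l$ we have $\|t_l-t_i\|\ge4h(t_l)\ge4h(t_i)\ge4/n$. Hence the process stops, the covering property holds, and the balls $B_l=B(t_l,h(t_l))$ are disjoint.

Let $t\in B_l\cap[0,1]^d$ satisfy $h(t)<h(t_l)$. Then $t\notin A_{l-1}$, so $\|t-t_i\|<4h(t)$ for some $i<l$. It follows that $4h(t_l)\le h(t_l)+4h(t)$. Thus $h\ge\frac34h(t_l)$ throughout $B_l\cap[0,1]^d$, and
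$$H_n\ge\frac9{16}\sum_{l=1}^k\rho(h(t_l))\mu(B_l)\ge\frac{9k}{16n}.\qquad∎$$

Binning by the nearest centre gives $k/n+\mathbb E_0\rho(R(X))\le18H_n$. Proposition 1 then yields the upper bound in Theorem 1.

### B.2 Proof of Proposition 2

The first lemma is a form of the implication from isotonic to quantile calibration in [5]. We include its short proof.

**Lemma 2 (Quantile calibration).** *Let $F$ be isotonically calibrated, $u\in(0,1)$ and $q=q_u(F)$. For all $z\in\mathbb R$,*
$$\mathbb P(Y<q,\ q>z)\le u\,\mathbb P(q>z)\le\mathbb P(Y\le q,\ q>z).$$
*In particular, $F$ has marginal coverage.*

*Proof.* For $y<y'$, the event $E=\{y<q\le y'\}$ equals $\{F(y)<u\}\setminus\{F(y')<u\}$, a difference of nested upper sets. Isotonic calibration gives $\mathbb E[e_y\mathbb 1_E]\ge0\ge\mathbb E[e_{y'}\mathbb 1_E]$. Since $F(y)<u\le F(y')$ on $E$,
$$\mathbb P(Y\le y,\ E)\le u\,\mathbb P(E)\le\mathbb P(Y\le y',\ E).$$
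Sum over the partition of $(z,\infty)$ into intervals of length $2^{-l}$, and let $l\to\infty$. Marginal coverage follows as $z\to-\infty$. ∎

Now let $\Pi$ be weakly valid at level $\alpha$ for a revealing kernel $K$. Write $G=\Pi_u$, $\tau=\operatorname{th}(\Pi)$ and $T=T(X)$, and let $\epsilon\ge\mathbb E_0\tau+\alpha$. Unlike the $F_j$, the function $G$ is the same for all candidates and is independent of $Y$ given $X$.

On the event $\{F_j\in\Pi\}$ we have $G-\tau\le F_j\le G$, and hence
$$q_u(G)\le q_u(F_j)\le q_{u+\tau}(G).\tag{3}$$
We also use that any measurable $f$ with values in $[0,1]$ satisfies
$$\int_b^{b'}\big(f(u+s)-f(u)\big)\,du=\int_{b'}^{b'+s}f-\int_b^{b+s}f\le s\qquad(s\ge0).\tag{4}$$

**Lemma 3 (Removing the test outcome).** *Let $g:[-\infty,\infty]\to[0,1]$ be nondecreasing, and allow it to depend measurably on $Y$. Then*
$$\int_0^1\mathbb E_j\big|g(q_u(F_j))-g(q_u(G))\big|\,du$$
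*is at most $\epsilon$ for $j=0$ and at most $\Gamma\epsilon$ for $j\ge1$.*

*Proof.* By (3) and (4), the integral over $u$ is at most $\tau$ on $\{F_j\in\Pi\}$. Otherwise it is at most $1$. Take expectations and use $\mathbb E_j\tau\le\Gamma\,\mathbb E_0\tau$. ∎

For $a=1,\dots,2d$ and $v>0$, define
$$u_{a,v}=\frac12+\frac{a-1+v}{4d},\qquad\psi_a(q)=\min\{2,(q-2a)_+\},\qquad s_{a,v}(F)=\psi_a\big(q_{u_{a,v}}(F)\big)-\frac v\Lambda .$$
Let $s_v(F)=(s_{a,v}(F))_{a\le 2d}$. The true conditional CDF satisfies $s_v(K_X)=S(T)$ for $0<v<1$.

**Lemma 4 (The band locates the weights).**
$$2\int_{1/4}^{3/4}\mathbb E_0\,\rho\big(\|s_v(G)-S(T)\|\big)\,dv\le2560\,d^3\epsilon .$$

*Proof.* Put $W_u=K_X(q_u(G))-u$ and $b_j(u)=\mathbb E_jW_u$. Since $K_X$ is continuous, $W_u$ is the conditional mean, given $(G,X)$, of both $\mathbb 1\{Y\le q_u(G)\}-u$ and $\mathbb 1\{Y<q_u(G)\}-u$.

**Step A (coverage under each candidate).** Marginal coverage of $F_j$ gives
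$$\begin{aligned}b_j(u)&\le\mathbb P_j(Y<q_u(G))-\mathbb P_j(Y<q_u(F_j)),\\-b_j(u)&\le\mathbb P_j(Y\le q_u(F_j))-\mathbb P_j(Y\le q_u(G)).\end{aligned}$$
Apply Lemma 3 to both indicators. Since $b_j(u)=\Gamma\,\mathbb E_0[T_jW_u]$ for $j\ge1$,
$$\int_0^1|\mathbb E_0W_u|\,du\le2\epsilon,\qquad\int_0^1|\mathbb E_0[T_jW_u]|\,du\le2\epsilon .\tag{5}$$

**Step B (calibration under the nominal shift).** We have $\psi_a(q)=\int_{2a}^{2a+2}\mathbb 1\{q>z\}\,dz$. Lemma 2 therefore gives
$$\mathbb E_0\big[\psi_a(q_u(F_0))\big(\mathbb 1\{Y<q_u(F_0)\}-u\big)\big]\le0 .$$
Both $\psi_a(q)\mathbb 1\{Y<q\}$ and $\psi_a(q)$ are nondecreasing in $q$ with values in $[0,2]$. Replacing $F_0$ by $G$ through Lemma 3 yields
$$\int_0^1\big(\mathbb E_0[\psi_a(q_u(G))W_u]\big)_+\,du\le4\epsilon .\tag{6}$$

**Step C (a sign condition).** Let $v\in[1/4,3/4]$, $u=u_{a,v}$ and
$$D_{a,v}=s_{a,v}(G)-S_a(T)=\psi_a(q_u(G))-\big(S_a(T)+v/\Lambda\big).$$
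The last bracket equals $\pm T_j$, for some $j$, plus a nonrandom number in $[0,2]$. By (5), (6) and $du=dv/(4d)$,
$$\frac1{4d}\int_{1/4}^{3/4}\mathbb E_0[D_{a,v}W_{u_{a,v}}]\,dv\le4\epsilon+2\epsilon+4\epsilon=10\epsilon .$$

The $u$-quantile of $K_X$ is $q^*=2a+S_a(T)+v/\Lambda$. The density of $K_X$ equals $\Lambda/(4d)$ within distance $1/(4\Lambda)$ of $q^*$. If $D_{a,v}>0$, then $q_u(G)\ge q^*+D_{a,v}$. If $D_{a,v}<0$, then $q_u(G)\le q^*+D_{a,v}$. In both cases,
$$D_{a,v}W_u\ge\frac{|D_{a,v}|}{4d}\min\Big\{\frac14,\Lambda|D_{a,v}|\Big\}\ge\frac{\rho(|D_{a,v}|)}{16d}.$$
Thus $2\int_{1/4}^{3/4}\mathbb E_0\rho(|D_{a,v}|)\,dv\le1280d^2\epsilon$. Summing over the $2d$ values of $a$ proves the lemma. ∎

*Proof of Proposition 2.* Let $r=\|T(x)-T(x')\|$. For $y\le2$, the values $K^m_x(y)$ and $K^m_{x'}(y)$ differ by at most $\varphi(r)\le\Lambda r$. For $y>2$, they differ by at most $\Lambda r/(4d)$. Hence $K^m\in\mathcal K_\Lambda$. Take $\epsilon=\mathbb E_0\tau+\alpha$.

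**Step A (an increasing competitor).** For $s\in\mathbb R^{2d}$, put
$$\Theta(s)=\max\Big\{0,\ \sup_{t\in[0,1]^d}\Big[m(t)-\varphi\Big(\max_a\,(S_a(t)-s_a)_+\Big)\Big]\Big\}.$$
This function is coordinatewise nondecreasing and takes values in $[0,1]$. Subadditivity gives $|\Theta(s)-\Theta(s')|\le\varphi(\|s-s'\|)$. Since $\max_a(S_a(t')-S_a(t))=\|t'-t\|$, the assumption on $m$ gives $\Theta(S(t))=m(t)$.

Define
$$\gamma(F)=2\int_{1/4}^{3/4}\Theta(s_v(F))\,dv .$$
This is Borel measurable and increasing in the stochastic order. By Jensen's inequality and Lemma 4,
$$\mathbb E_0(\gamma(G)-m(T))^2\le2560\,d^3\epsilon .\tag{7}$$

**Step B (stability within the band).** Let $\tau'=4d\tau$. On $\{F_0\in\Pi\}$, (3) gives, coordinatewise,
$$s_v(G)\le s_v(F_0)\le s_{v+\tau'}(G)+\tau'/\Lambda .$$
Put $f(v)=\Theta(s_v(G))$. As $\varphi(\tau'/\Lambda)\le\tau'$, we get $f(v)\le\Theta(s_v(F_0))\le f(v+\tau')+\tau'$. By (4), $|\gamma(F_0)-\gamma(G)|\le3\tau'$ on this event. Writing $p(F)=1-F(0)$, we conclude that
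$$\mathbb E_0|\gamma(F_0)-\gamma(G)|\le12d\epsilon,\qquad\mathbb E_0|p(F_0)-p(G)|\le\epsilon .\tag{8}$$

**Step C (comparison of scores).** Let $Z=\mathbb 1\{Y>0\}$, so that $Z-p(F_0)=e_0$. Isotonic calibration gives $\mathbb E_0[e_0\,p(F_0)]=0$. Integrating over the upper sets $\{\gamma>z\}$, it also gives $\mathbb E_0[e_0\,\gamma(F_0)]\le0$. Expanding the square,
$$\mathbb E_0(Z-p(F_0))^2\le\mathbb E_0(Z-\gamma(F_0))^2 .$$
Squared loss is 2-Lipschitz on $[0,1]$, so (8) yields
$$\mathbb E_0(Z-p(G))^2\le\mathbb E_0(Z-\gamma(G))^2+26d\epsilon .$$
Finally, $\mathbb E_0[Z\mid G,X]=m(T)$. Subtracting $\mathbb E_0(Z-m(T))^2$ from both sides and using (7) gives $\mathbb E_0(p(G)-m(T))^2\le2600d^3\epsilon$. This is the claim, since $K^m_X(0)=1-m(T)$. ∎

### B.3 Proof of the lower bound in Theorem 1

Since $h\ge1/n$, we have $H_n(\infty)=H_n(n)$. As $\mathcal K_n\subseteq\mathcal K_\infty$, it suffices to treat finite $\Lambda$.

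**Step A (an adapted partition).** Let $U$ be uniform on $[0,1]^d$. Consider the half-open dyadic cubes of side at most $1$, translated by $U$. Call such a cube $C$ *light* if
$$n\,\rho(\operatorname{side}C)\,\mu(C)\le1 .$$
All cubes of side at most $1/n$ are light. Hence the maximal light cubes partition $\mathbb R^d$, and finitely many meet $[0,1]^d$. Let $C(t)$ be the one containing $t$, and let $D(t)$ be the distance from $t$ to its complement.

Fix $t\in[0,1]^d$, and let $r$ be the power of two in $[h(t)/2,h(t))$. The cube of side $r$ containing $t$ lies in $B(t,r)$, so it is light and is contained in $C(t)$. By a union bound over coordinates, $t$ is at distance at least $r/(4d)$ from its boundary with probability at least $1/2$. Thus $\mathbb E_U\rho(D(t))\ge\rho(h(t))/(128d^2)$. Fix $U$ such that
$$\int\rho(D)\,d\mu\ge\frac{H_n}{128d^2}.\tag{9}$$

**Step B (Assouad's method).** Let $\kappa=1/(8\sqrt\Gamma)$. For signs $\xi=(\xi_C)$, put
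$$m_\xi(t)=\tfrac34+\xi_{C(t)}\,b(t),\qquad b(t)=\kappa\,\varphi(D(t))\le\tfrac18 .$$
Within a cube, $D$ is 1-Lipschitz. For $t,t'$ in different cubes, $D(t)$ and $D(t')$ are at most $\|t-t'\|$. Hence every $m_\xi$ satisfies the assumption of Proposition 2.

Flipping $\xi_C$ exchanges the masses $\frac14\pm b$ of $(-1,0)$ and $(0,1)$ when $T(x)\in C$, and changes nothing else. The conditional Kullback–Leibler divergence is
$$2b\log\frac{1/4+b}{1/4-b}\le32b^2 .$$
Since $P\le\Gamma Q_0$ and $C$ is light, the divergence between the two laws of the sample is at most $32\Gamma\kappa^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Fix a test covariate with weight vector $t$, and fix all signs except $\xi_{C(t)}$. Every real $p$ satisfies $(p-\frac34-b)^2+(p-\frac34+b)^2\ge2b^2$. Integrating against the minimum of the two sample laws shows that any randomized estimator of $m_\xi(t)$ has risk at least $b(t)^2/2$, averaged over the remaining sign.

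Average over the other signs and the test covariate, and use (9). For some $\xi$,
$$\mathbb E_0\big(1-\Pi_u(0)-m_\xi(T)\big)^2\ge\frac{\kappa^2}2\int\rho(D)\,d\mu\ge\frac{H_n}{2^{14}\Gamma d^2}.$$
Proposition 2 and $2600\cdot2^{14}<10^8$ give the lower bound. The middle inequalities in Theorem 1 follow from the definitions and Lemma 2. ∎

### B.4 Proof of Theorem 2

**Upper bound.** The bound $n^{-1/M}$ is part of Corollary 1, proved below. For $\alpha>0$, bin $T$ into $k=\lceil\Gamma^2/\alpha\rceil^d$ equal cubes and use (1) with $j=0$ only. Its thickness is $\pi_{n+1}$, whose mean is at most $\Gamma k/n$ by (2). It contains the $w_0$-weighted empirical CDF $F_0$ of the test bin, which is auto-calibrated under $\mathbb P_0$.

For $j\ge1$, let $\underline T_j(x)$ be the infimum of $T_j$ over the bin of $x$. Using extra randomness, accept the test point with probability $\underline T_j(X)/T_j(X)$. This is at least $1-\alpha$, because $T_j\ge\Gamma^{-2}$.

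Under $\mathbb P_j$ and given acceptance, the test covariate has $P$-density proportional to $w_0\underline T_j$. The factor $\underline T_j$ is constant on bins. By Step A of B.1, $F_0$ is therefore auto-calibrated given acceptance. Let $F_j=F_0$ on acceptance, and let $F_j$ be the point mass at $Y$ otherwise. Then $F_j$ is auto-calibrated given either event, hence unconditionally. It lies in the band with probability at least $1-\alpha$.

**Lower bound.** Let $\Pi$ be auto-valid at level $\alpha$, with expected thickness at most $\delta\in(0,1]$ for all kernels. Put $\epsilon=\delta+\alpha$. We use revealing kernels with $\Lambda=\max\{1,1/\epsilon\}$, and the notation of B.2.

**Step A (hidden intervals).** Split $[0,1]^d$ into equal cubes $C_1,\dots,C_{\nu^d}$, where $\nu=\lceil(100\Gamma\bar fn)^{1/d}\rceil$. Each has source probability at most $1/(100n)$. Draw independent uniform $\zeta_i\in(0,1)$, and put
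$$J_i=(-2i+\zeta_i,\ -2i+\zeta_i+\delta].$$
When $T(x)\in C_i$, let $K_x$ place its free mass $1/2$ uniformly on $J_i$. Write $G(J_i)$ for the increment of $G$ over $J_i$.

Let $\iota$ be the index of the test cube. Let $E$ be the event that no sample point has its weight vector in that cube, so $\mathbb P_0(E)\ge0.99$. Given covariates in $E$, the function $G$ is independent of $\zeta_\iota$. Any fixed real number lies in $J_\iota$ with probability at most $\delta$. Hence $\mathbb E_0[G(J_\iota)\mathbb 1_E]\le\delta$ on average over $\zeta$. Fix a $\zeta$ for which this holds.

On $\{F_0\in\Pi\}$ we have $F_0(J_\iota)\le G(J_\iota)+\tau$. Markov's inequality gives
$$\mathbb P_0\big(F_0(J_\iota)>200\delta\big)\le\alpha+0.02 .\tag{10}$$

**Step B (location).** Let $r=3\cdot10^5d^3\epsilon$, so that $\rho(r)=r$. By Lemma 3,
$$2\int_{1/4}^{3/4}\mathbb E_0|s_{a,v}(F_0)-s_{a,v}(G)|\,dv\le16d\epsilon .$$
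Sum this over $a\le d$, and combine it with Lemma 4 and Markov's inequality. For some fixed $v$, the vector $\hat t(F)=(s_{a,v}(F))_{a\le d}$ satisfies
$$\mathbb P_0\big(\|\hat t(F_0)-T\|>2r\big)\le2576\,d^3\epsilon/r\le0.01 .\tag{11}$$

**Step C (counting).** Let $A(F)$ be the union of those $J_i$ for which $F(J_i)\le200\delta$ and $C_i$ meets $B(\hat t(F),2r)$. There are at most $(4r\nu+2)^d$ such indices. Since $\mathbb P_0(Y\in J_\iota)=1/2$ and $\alpha\le1/4$, the bounds (10) and (11) give $\mathbb P_0(Y\in A(F_0))\ge1/5$. By auto-calibration,
$$\tfrac15\le\mathbb E_0F_0(A(F_0))\le200\,\delta\,(4r\nu+2)^d .$$
Hence $1\le C\delta\max\{1,n\delta^d,n\alpha^d\}$ for a constant $C=C(d,\Gamma,\bar f)$. This implies the stated lower bound. ∎

### B.5 Proofs of the corollaries

*Proof of Corollary 1.* Let $r_n\in(0,1]$ solve $n\rho(r_n)r_n^d=1$. Then $r_n=\max\{n^{-1/(d+1)},(\Lambda n)^{-1/(d+2)}\}$, and $\rho(r_n)=1/(nr_n^d)$ is the claimed rate.

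Since $\mu(B(t,r))\le\bar f(2r)^d$ and $\bar f\ge1$, we have $h\ge r_n/(2\bar f^{1/d})$. Thus $H_n\ge\rho(r_n)/(4\bar f^{2/d})$, and Theorem 1 gives the lower bound. For the upper bound, apply Proposition 1 to a regular grid of $\lceil1/r_n\rceil^d$ cubes. It has $R\le r_n$ and $k/n\le2^d\rho(r_n)$. ∎

*Proof of Corollary 2.* We may assume $\Gamma\ge e$. For the lower bound, keep only $\theta=0$ and the $d$ coordinate vectors of length $\eta$. Then $T_j$ is an increasing function of $\phi_j$ with derivative at least $\eta/(e\Gamma)$. So $\mu$ has density at most $\bar f(e\Gamma/\eta)^d$. With $\Lambda=\infty$, this gives
$$1\le n\,h\,\bar f\,(2e\Gamma h/\eta)^d .$$
Together with $h\ge1/n$, Theorem 1 yields the lower bound.

For the upper bound, bin $\phi$ into $\nu^d$ equal cubes and put $\beta=e^{\eta/\nu}$. Within a bin, each $w_\theta$ is a constant multiple of a function between $w_0$ and $\beta w_0$. Constant multiples do not change a weighted empirical CDF. Hence the envelope of the binning bands over the box $[w_0,\beta w_0]$ is auto-valid for every $\theta$.

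Normalized weights from this box lie between $\pi_i/\beta$ and $\beta\pi_i$. The thickness is therefore at most $\pi_{n+1}+2(\beta-1)$. By (2), its mean is at most $\Gamma\nu^d/n+4\eta/\nu$. Taking $\nu=\lceil(n\eta)^{1/(d+1)}\rceil$ completes the proof. ∎
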